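# Computational Limits of Fast Algorithms for Generalized Multinomial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a generalized multinomial model can be fitted in polynomial time. Suppose that there are $d$ basic cells and $n$ observations, and that the cell probabilities differ by a factor of at most $B$. The maximum likelihood estimator (MLE) has prediction risk $d/n$ up to a logarithm, whatever the value of $B$. We give a Markov chain based algorithm with risk $Bd/n$, up to a logarithm, under every design. Assuming that sparse noisy linear equations over small finite fields are hard, we prove that no polynomial-time estimator improves on $\min\{1,Bd/n\}$ by any power of $d$, even though the model is exactly correct. We also find the team size at which this obstacle appears. Singles and doubles can be predicted efficiently from about $d\log^2B$ contests. Three-a-side contests can require about $dB^{1/7}$, and the exponent tends to one as the teams grow.

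## 1. Introduction

Discrete choices, rankings, team competitions, and censored and truncated counts can all be described by one rule: among several disjoint sets of cells, a set is selected with probability proportional to its total weight. Examples are the Bradley–Terry and Plackett–Luce models (Hunter, 2004), the team model of Huang et al. (2006), and the model of Turnbull (1976). Gu & Yin (2019) treat the rule in full generality under the name of generalized multinomial models. Their aim is a fast algorithm that is guaranteed to reach the MLE, although the log-likelihood is not concave.

We ask how much of this aim can be achieved when the data really follow the model. The answer depends on the dynamic range $B$ of the cell probabilities. After one factor in the transition matrix of Gu & Yin is frozen, running the chain gives a log-likelihood within $O(Bd\log n)$ of the global maximum in expectation, and a prediction risk of $O(Bd\log n/n)$. No condition on the design is needed.

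Under the sparse learning parity with noise (LPN) hypothesis, both guarantees have the best exponents available to any polynomial-time algorithm. The factor $B$ is therefore a purely computational cost. Under the same hypothesis, a polynomial gap in the required sample size appears with three cells per team. There is no such gap with one or two.

Section 2 sets up the problem and reviews earlier methods. Section 3 presents the algorithm, Section 4 gives the limits on computational efficiency, and Section 5 discusses what remains open. All proofs are in the Supplementary Material after the references.

## 2. Generalized Multinomial Models

### 2.1. Framework

Label the basic cells $1,\dots,d$. For a positive probability vector $\mathbf p$, write $p(S)=\sum_{i\in S}p_i$. Observation $j$ offers disjoint nonempty candidate sets $S_1^j,\dots,S_{l_j}^j$ with union $\mathcal C^j$. One of them, $A^j$, is selected according to the distribution
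$$\pi_j(\mathbf p)=\big(p(S_1^j),\dots,p(S^j_{l_j})\big)\big/p(\mathcal C^j).$$
The log-likelihood is
$$\ell(\mathbf p)=\sum_{j=1}^n\log\phi_j(\mathbf p),\qquad \phi_j(\mathbf p)=\frac{p(A^j)}{p(\mathcal C^j)}.$$
Only ratios matter, so we also use unnormalized vectors and call their entries strengths. We assume throughout that $n\ge d\ge2$ and that the true vector $\mathbf p^\circ$ satisfies $\max_ip_i^\circ/\min_ip_i^\circ\le B$.

The list of candidate sets is the *design*. In our upper bounds, the candidate sets may depend on earlier selections, which covers ranking data. Our lower bounds already hold for fixed designs. A design is *$m$-a-side* if every observation offers two candidate sets of $m$ cells each.

An arbitrary design need not identify $\mathbf p^\circ$, so we measure prediction error. An estimator returns distributions $\hat\pi_1,\dots,\hat\pi_n$, and its risk is
$$\mathcal R=\frac1n\,\mathbb E\sum_{j=1}^n\mathsf H^2\big(\hat\pi_j,\pi_j(\mathbf p^\circ)\big),\qquad \mathsf H^2(\pi,\pi')=\big\|\sqrt\pi-\sqrt{\pi'}\big\|_2^2\le 2 .$$
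For an estimate $\hat{\mathbf p}$ we take $\hat\pi_j=\pi_j(\hat{\mathbf p})$. Put
$$\Gamma=d\log(nd^3).$$
The following benchmark is an application of standard likelihood arguments (Wong & Shen, 1995).

**Proposition 1.** *Every estimate $\hat{\mathbf p}$ satisfies $n\mathcal R\le4\Gamma+2\,\mathbb E\{\ell(\mathbf p^\circ)-\ell(\hat{\mathbf p})\}$. In particular, if $\ell(\hat{\mathbf p})\ge\sup\ell-1$, then $\mathcal R\le5\Gamma/n$ for every design and every $B$.*

### 2.2. Existing Methods

Gu & Yin (2019) separate two kinds of incompleteness: small unions and composite candidate sets. Each is harmless by itself. If all candidate sets are singletons, $\ell$ is concave in $\log\mathbf p$. If every union contains all the cells, $\ell$ is concave in $\mathbf p$. In both cases convex optimization attains the rate of Proposition 1.

The first case has an extensive theory (Maystre & Grossglauser, 2015; Negahban et al., 2017), which now covers general comparison graphs (Han et al., 2026; Yang & Ma, 2026). Fotakis et al. (2021) give efficient algorithms for the second.

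When both kinds are present, the available methods include self-consistency iterations (Turnbull, 1976), the iteration of Huang et al. (2006), the weaver algorithms (Dong & Yin, 2018), and the Markov chain of Gu & Yin (2019). We know of no polynomial-time accuracy guarantee for these methods under arbitrary designs.

In particular, ergodicity of that chain does not suffice for the uniqueness stated in Theorem 1 of Gu & Yin. Let $\{1,2\}$ beat $\{3\}$, $\{3\}$ beat $\{1\}$, and $\{3\}$ beat $\{2\}$, each $N$ times. Let cells 1 and 2 beat each other once. With $p_3=1$ and $s=p_1+p_2$, the likelihood is
$$\left\{\frac{s}{(1+s)(1+s+p_1p_2)}\right\}^N\frac{p_1p_2}{s^2},$$
which tends to zero at the boundary. The term in braces has supremum $1/4$, but its maximum on the line $p_1=p_2$ is smaller. For large $N$ there are thus at least two maximizers, and none lies on that line. The chain is ergodic, and a symmetric iteration started at the uniform vector never leaves the line.

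Our lower bound follows the program of Berthet & Rigollet (2013), which obtains statistical lower bounds from average-case hardness. The closest result in spirit is that of Daniely et al. (2013), who find a sample-size gap for halfspaces over 3-sparse, but not 2-sparse, vectors. Their labels may be arbitrary. Here every outcome must have the probability prescribed by the model, and this requirement is the main difficulty.

## 3. Markov Chain Based Algorithm

Let $W_i=\{j:i\in A^j\}$ and $L_i=\{j:i\in\mathcal C^j\setminus A^j\}$ index the wins and losses of cell $i$. The chain of Gu & Yin moves from $i$ to $i'$ at a rate proportional to $\sum_{j\in L_i\cap W_{i'}}p_{i'}/\{p(A^j)p(\mathcal C^j)\}$. We freeze the factor $p(\mathcal C^j)$ at its value under equal strengths:
$$\sigma_{ii'}(\mathbf p)=\frac\epsilon n\sum_{j\in L_i\cap W_{i'}}\frac{p_{i'}}{p(A^j)\,|\mathcal C^j|}\qquad(i\ne i').$$
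The diagonal entries make each row sum to one. From state $i$, the chain draws a uniform observation $j$. If $i$ lost it, then with probability $\epsilon/|\mathcal C^j|$ the chain moves to a winner, chosen in proportion to $\mathbf p$. For singleton candidate sets this is the Luce spectral ranking chain of Maystre & Grossglauser (2015).

We advance the distribution of the chain by one step at a time, updating the matrix after each step.

**Algorithm 1** Frozen Markov chain

**Input:** observations $\{(A^j,\mathcal C^j)\}$ and a step size $\epsilon$, by default $n^{-2}$.

1. Set $\mathbf p^{(0)}=(1/d,\dots,1/d)$ and $T=\lceil\epsilon^{-2}\rceil$.
2. For $t=0,\dots,T-1$ and every $i$, compute
$$p_i^{(t+1)}=p_i^{(t)}\Bigg[1+\frac\epsilon n\sum_{j\in W_i\cup L_i}\frac1{|\mathcal C^j|}\bigg(\frac{\mathbf 1\{j\in W_i\}}{\phi_j(\mathbf p^{(t)})}-1\bigg)\Bigg].\tag{1}$$
3. Return the iterate $\hat{\mathbf p}$ with the largest likelihood.

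Each step takes a number of operations linear in the size of the data.

**Theorem 1.** *For every design and every $\epsilon\le1/(nB)$, Algorithm 1 satisfies*
$$\mathbb E\{\sup\ell-\ell(\hat{\mathbf p})\}\le4B\Gamma,\qquad\mathcal R\le\frac{8B\Gamma}{n}.$$

The risk bound is trivial when $B>n$. With the default step size it therefore holds for every $B$, and the algorithm runs in polynomial time without knowing $B$. The proof adapts the potential argument for the Soft-Bayes update (Orseau et al., 2017).

## 4. Computational Efficiency

### 4.1. Singles and Doubles

For very small teams, polynomial dependence on $B$ can be avoided.

**Theorem 2.** *Suppose every candidate set has at most two cells. Given $B$, an estimator computable in time polynomial in $n$, $d$ and $\log B$ satisfies*
$$\mathcal R\le(6\log B+13)\sqrt{d/n}.$$

The estimator fits the log-strengths of pairs under a max-norm constraint, as in matrix completion (Srebro & Shraibman, 2005; Cai & Zhou, 2013). It returns selection probabilities and does not return individual strengths.

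### 4.2. Teams of Three or More

Let $z$ be uniform in $\mathbb F_q^V$. A *sample* consists of $k$ distinct uniform indices $v_1,\dots,v_k$, uniform nonzero coefficients $\xi_1,\dots,\xi_k$, and a value $y\in\mathbb F_q$. In the *planted* case, $y=\sum_i\xi_iz(v_i)$ with probability $1/2$, and $y$ is uniform otherwise. In the *null* case, $y$ is always uniform.

**Hypothesis $\mathrm{LPN}_k$.** *Let $\varepsilon>0$, and let $q=q(V)\le(\log V)^{O(1)}$ be an efficiently computable power of two. No randomized polynomial-time algorithm, given $\lceil V^{k/2-\varepsilon}\rceil$ independent samples, distinguishes the two cases with error probability tending to zero.*

Assumptions of this type go back to Feige (2002) and Alekhnovich (2003). See Bogdanov et al. (2025) for the conjectured threshold $V^{k/2}$, and Dao et al. (2023) and Kocurek & Manohar (2025) for larger fields.

For $m\ge3$, let $k_m$ be the largest odd integer not exceeding $\lceil3m^2/4\rceil$, and put $\theta_m=1-2m/k_m$.

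| Team size $m$ | 3 | 4 | 5 | 11 | $\to\infty$ |
|---|---|---|---|---|---|
| Sparsity $k_m$ | 7 | 11 | 19 | 91 | $\to\infty$ |
| Exponent $\theta_m$ | 1/7 | 3/11 | 9/19 | 69/91 | $\to1$ |

**Theorem 3.** *Let $m\ge3$ and assume $\mathrm{LPN}_{k_m}$. Fix rationals $0<a\le k_m/(2m)$, $0<\delta<\theta_m$ and $a'\ge1+a(\theta_m-\delta)$. Put $B=d^a$ and $n=\lceil d^{a'}\rceil$. There is a constant $C$ such that no randomized polynomial-time estimator satisfies*
$$\mathcal R\le\frac{dB^{\theta_m-\delta}}{n(\log d)^C}\tag{2}$$
*for all large $d$, all $m$-a-side designs and all $\mathbf p^\circ$ of dynamic range at most $B$.*

For example, take $B=d$ and $n=\lceil d^{1.1}\rceil$. The MLE has risk $O(d^{-0.1}\log d)$ for every team size. For $m\le2$, Theorem 2 gives risk $O(d^{-0.05}\log d)$ in polynomial time. For every $m\ge3$, no polynomial-time estimator guarantees even $(\log d)^{-C}$.

In the hard designs, a contest is a filled $m\times m$ board, and the rows play against the columns. Each square adds the same large amount to the strengths of its row and its column, so these amounts cancel in the difference between the teams. We choose the frequencies of the boards so that the remaining advantage is almost invisible to anyone who sees fewer than three quarters of the squares.

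### 4.3. The Optimal Rate in Polynomial Time

Taking the team size to be a large constant shows that the exponents in Theorem 1 are optimal.

**Theorem 4.** *Assume $\mathrm{LPN}_k$ for all large odd $k$. Fix rationals $a>0$ and $a'>1$, and put $B=d^a$ and $n=\lceil d^{a'}\rceil$. For every $\varepsilon>0$, no randomized polynomial-time estimator guarantees*
$$\mathcal R\le d^{-\varepsilon}\min\{1,Bd/n\}$$
*for all large $d$, all designs and all $\mathbf p^\circ$ of dynamic range at most $B$. If $a'\ge1+a$, no such algorithm guarantees $\mathbb E\{\sup\ell-\ell(\hat{\mathbf p})\}\le Bd^{1-\varepsilon}$.*

## 5. Conclusion

Up to factors smaller than any power of $d$, the best risk attainable in polynomial time is $\min\{1,Bd/n\}$, while the MLE attains $d/n$. A frozen version of the Markov chain of Gu & Yin reaches the polynomial-time rate. The gap requires both kinds of incompleteness at once, and it first affects the exponent of the required sample size at three cells per team.

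The upper bounds are unconditional. The lower bounds rest on sparse LPN and concern the worst case over pairs of designs and strengths, so they leave room for better results with uniformly random teams. We have not determined the exact exponent of $B$ for a fixed $m\ge3$, or optimized the number of steps in Algorithm 1.

# Supplementary Material

## S1. Proof of Proposition 1

Write
$$\Delta_j(\mathbf p)=\log\frac{\phi_j(\mathbf p^\circ)}{\phi_j(\mathbf p)},\qquad \mathcal L(\mathbf p)=\sum_j\mathsf H^2\big(\pi_j(\mathbf p),\pi_j(\mathbf p^\circ)\big).$$
Proposition 1 follows at once from part (b) of the next lemma.

**Lemma 1.** *Let each $\alpha_j\in[0,1]$ be determined by the candidate sets of observation $j$. Then*

*(a) $\mathbb E\sup_{\mathbf p}\{-\sum_j\alpha_j\Delta_j(\mathbf p)\}\le\Gamma$;*

*(b) $\mathbb E\sup_{\mathbf p}\{\ell(\mathbf p)-\ell(\mathbf p^\circ)+\frac12\mathcal L(\mathbf p)\}\le2\Gamma$.*

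*Proof.* Sort $\mathbf p$ in decreasing order. Round each ratio of an entry to the preceding entry up to a multiple of $1/(nd^2)$, and let $\tilde{\mathbf p}$ be the resulting probability vector. It lies in a fixed set $\mathcal N$ of size at most $d!(nd^2)^{d-1}\le(nd^3)^{d-1}$. Thus $2+\log|\mathcal N|\le\Gamma$.

Let $i_0$ be the first element of a set $\mathcal C$ in the sorted order. For $i\in\mathcal C$, the ratio $p_i/p_{i_0}$ is a product of fewer than $d$ consecutive ratios, all in $(0,1]$. Hence
$$p_i/p_{i_0}\le\tilde p_i/\tilde p_{i_0}\le p_i/p_{i_0}+1/(nd).$$
It follows that $\pi_j(\mathbf p)\le(1+1/n)\pi_j(\tilde{\mathbf p})$ coordinatewise. This gives $-\Delta_j(\mathbf p)\le-\Delta_j(\tilde{\mathbf p})+1/n$. It also gives $\mathsf H^2(\pi_j(\mathbf p),\pi_j(\tilde{\mathbf p}))\le\|\pi_j(\mathbf p)-\pi_j(\tilde{\mathbf p})\|_1\le2/n$, so that $\mathcal L(\mathbf p)\le2\mathcal L(\tilde{\mathbf p})+4$.

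Fix $\tilde{\mathbf p}\in\mathcal N$. Given the past and the candidate sets of observation $j$, the mean of $e^{-\alpha_j\Delta_j(\tilde{\mathbf p})}$ is at most one by Jensen's inequality. The mean of $e^{-\Delta_j(\tilde{\mathbf p})/2}$ is $1-\mathsf H^2/2\le e^{-\mathsf H^2/2}$, where $\mathsf H^2$ is the $j$th term of $\mathcal L(\tilde{\mathbf p})$. Therefore both
$$-\sum_j\alpha_j\Delta_j(\tilde{\mathbf p})\qquad\text{and}\qquad\tfrac12\{\ell(\tilde{\mathbf p})-\ell(\mathbf p^\circ)+\mathcal L(\tilde{\mathbf p})\}$$
have exponentials of mean at most one. The expected maximum of each over $\mathcal N$ is then at most $\log|\mathcal N|$. So the left side of (a) is at most $1+\log|\mathcal N|$, and that of (b) is at most $3+2\log|\mathcal N|$. ∎

## S2. Proof of Theorem 1

For $x>0$, $0<\epsilon<1$ and $\epsilon\le y\le1$, we have
$$y\log(1-\epsilon+\epsilon/x)+(1-y)\log(1-\epsilon)\ge\epsilon\log(y/x)-\epsilon^2/y.\tag{3}$$
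By continuity it suffices to treat $\epsilon<y$. Write
$$1-\epsilon+\frac\epsilon x=\Big(1-\frac\epsilon y\Big)\frac{1-\epsilon}{1-\epsilon/y}+\frac\epsilon y\cdot\frac yx .$$
By concavity, the left side of (3) is at least
$$(1-\epsilon)\log(1-\epsilon)-(y-\epsilon)\log(1-\epsilon/y)+\epsilon\log(y/x).$$
The first two terms are at least $-\epsilon$ and $\epsilon-\epsilon^2/y$, respectively, which proves (3).

Update (1) multiplies $\mathbf p^{(t)}$ by a stochastic matrix with positive diagonal, so all iterates are positive probability vectors. The weights $1/(n|\mathcal C^j|)$ sum to at most one. Concavity therefore gives
$$\log\frac{p_i^{(t+1)}}{p_i^{(t)}}\ge\sum_{j\in W_i\cup L_i}\frac1{n|\mathcal C^j|}\log\Big(1-\epsilon+\frac{\epsilon\mathbf 1\{j\in W_i\}}{\phi_j(\mathbf p^{(t)})}\Big).$$
Put $w_j=p^\circ(\mathcal C^j)/|\mathcal C^j|$, which lies in $[p^\circ_{\min},p^\circ_{\max}]$. Multiply by $p_i^\circ$, sum over $i$, and apply (3) with $y=\phi_j(\mathbf p^\circ)\ge1/(dB)\ge\epsilon$. The result is
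$$\sum_ip_i^\circ\log\frac{p_i^{(t+1)}}{p_i^{(t)}}\ge\frac\epsilon n\sum_jw_j\Delta_j(\mathbf p^{(t)})-\epsilon^2dB\,p^\circ_{\max}.$$
Summed over $t<T$, the left side telescopes to at most $\log d$. Since $p^\circ_{\max}\ge1/d$, some iterate satisfies
$$\sum_jw_j\Delta_j(\mathbf p^{(t)})\le\frac{n\log d}{\epsilon T}+\epsilon ndB\,p^\circ_{\max}\le p^\circ_{\max}\,d(1+\log d)\le p^\circ_{\max}\Gamma.\tag{4}$$
Rounding each update with relative error $\epsilon^2/2$ adds at most $n\epsilon\le dp^\circ_{\max}$ to this bound. The last inequality absorbs this term, so finite precision suffices.

Let $\alpha_j=(w_j-p^\circ_{\min})/p^\circ_{\max}$, and let $X\ge0$ be the supremum in Lemma 1(a). At the iterate in (4),
$$p^\circ_{\min}\sum_j\Delta_j=\sum_jw_j\Delta_j-p^\circ_{\max}\sum_j\alpha_j\Delta_j\le p^\circ_{\max}(\Gamma+X).$$
The output has at least the likelihood of this iterate, so $\mathbb E\{\ell(\mathbf p^\circ)-\ell(\hat{\mathbf p})\}\le2B\Gamma$. Both claims now follow from Lemma 1(b). ∎

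## S3. Proof of Theorem 2

The max-norm $\|\Theta\|_{\max}$ of a matrix is the least value of $\max_{i,i'}\|u_i\|_2\|v_{i'}\|_2$ over factorizations $\Theta_{ii'}=\langle u_i,v_{i'}\rangle$. It is a norm, its balls are described by semidefinite constraints, and $\|xy^\top\|_{\max}\le\|x\|_\infty\|y\|_\infty$. Grothendieck's inequality states that every linear functional $Z$ satisfies $Z(\Theta)\le1.783\,\|\Theta\|_{\max}\max_{x,y}Z(xy^\top)$, where $x$ and $y$ range over sign vectors.

Scale the true strengths into $[1,B]$ and add a dummy strength $p_0^\circ=0$. Index each candidate set by a pair $(i,i')$ with $1\le i\le d$ and $0\le i'\le d$, using $i'=0$ for singletons. Define
$$\Theta^\circ_{ii'}=\log(p_i^\circ+p_{i'}^\circ)=\int_0^\infty\big(e^{-t}-e^{-tp_i^\circ}e^{-tp^\circ_{i'}}\big)\frac{dt}t .$$
The matrix in parentheses has max-norm at most $2e^{-t}$. It also equals $(e^{-t}-e^{-tp_i^\circ})+e^{-tp_i^\circ}(1-e^{-tp_{i'}^\circ})$, so its max-norm is at most $2tB$. Splitting the integral at $1/B$ and $1$ gives $\|\Theta^\circ\|_{\max}\le\varrho:=\lceil2\log B+3\rceil$.

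For any $\Theta$, let $\pi_j^\Theta$ select candidate set $S$ with probability proportional to $e^{\Theta(S)}$. The resulting log-likelihood is concave in $\Theta$. Let $\hat\Theta$ maximize it to within 1 over the ball of radius $\varrho$, which takes polynomial time by the ellipsoid method. The estimator is $\hat\pi_j=\pi_j^{\hat\Theta}$.

Define the linear functional
$$Z(\Theta)=\sum_j\big\{\Theta(A^j)-\mathbb E_{S\sim\pi_j(\mathbf p^\circ)}\Theta(S)\big\}.$$
The log-likelihood of $\Theta$ minus that of $\Theta^\circ$ equals $Z(\Theta)-Z(\Theta^\circ)-\sum_j\mathrm{KL}(\pi_j(\mathbf p^\circ)\|\pi_j^\Theta)$. Since $\mathsf H^2\le\mathrm{KL}$ and $\mathbb EZ(\Theta^\circ)=0$,
$$n\mathcal R\le1+1.783\,\varrho\;\mathbb E\max_{x,y}Z(xy^\top).$$
There are $4^d$ matrices $xy^\top$. Each $Z(xy^\top)$ is a sum of $n$ martingale differences with ranges of length at most 2. By Hoeffding's lemma, the expected maximum is at most $\sqrt{2nd\log4}$. Hence $n\mathcal R\le1+3\varrho\sqrt{nd}$, which implies the theorem. ∎

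## S4. Proof of Theorem 3

Fix $m,a,a',\delta$ and write $k=k_m$. All signed measures below have finite support. We write $\|\nu\|$ for the sum of the absolute masses of $\nu$, $[x]$ for the unit mass at $x$, and $*$ for convolution.

### S4.1. One Cancellation Step

Let $E=\{1,\dots,m\}^2$ be the *squares* of a board. Its $m$ rows and $m$ columns are its *lines*. Put $s_c=1$ if line $c$ is a row and $s_c=-1$ if it is a column. For $F\subseteq E$, let $\partial F$ be the set of lines meeting $F$.

Let $\mathcal F$ be the family of all sets of $\lfloor m^2/4\rfloor+1$ squares. A set meeting at most $m$ lines has at most $m^2/4$ squares. Each $F\in\mathcal F$ therefore meets more than half of the lines, and
$$\partial F\cap\partial F'\ne\emptyset\qquad(F,F'\in\mathcal F).\tag{5}$$

Consider integer vectors with one coordinate for each square and one for each line, with unit vectors $\mathbf e_e$ and $\mathbf e_c$. Let $\Pi_F$ push a measure forward by setting the coordinates in $F\cup\partial F$ to zero. The operators $\Pi_F$ are commuting idempotent contractions, and they respect convolution. Write $\nu\sim\nu'$ if $\Pi_F\nu=\Pi_F\nu'$ for all $F\in\mathcal F$. This relation says that certain marginals agree, so it is preserved by maps that act on each coordinate separately. Put $C_0=4^{|\mathcal F|+1}$.

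**Lemma 2.** *For every integer $M\ge1$ and each $\tau\in\{\pm1\}$, there are rational signed measures $\rho_\tau$ and $\eta_\tau$, on vectors with coordinates in $\{0,\dots,C_0M\}$, such that*
$$\tau[0]\sim\rho_\tau+\eta_\tau,\qquad\|\rho_\tau\|\le C_0,\qquad\|\eta_\tau\|\le C_0/M.$$
*Moreover, every $x$ in the support of $\rho_\tau$ satisfies*
$$\{c:x_c>0\}=\partial\{e:x_e>0\}\ne\emptyset,\qquad\sum_cs_cx_c=\operatorname{sign}\rho_\tau(x).\tag{6}$$

*Proof.* For $F\in\mathcal F$, call $\mathbf e_c+\mathbf e_{c'}$ a *generator* of $F$ if $c$ is a row and $c'$ is a column in $\partial F$. Let $\nu_F$ be the law of $\sum_{e\in F}\mathbf e_e$ plus a combination of all generators of $F$, with independent coefficients uniform on $\{1,\dots,M\}$. Translating $\nu_F$ by a generator or its negative changes it by at most $2/M$ in norm.

We have $\Pi_F\nu_F=[0]$. The convolution of $[0]-\nu_F$ over all $F\in\mathcal F$ is therefore equivalent to zero. Expanding it gives
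$$\tau[0]\sim\sum_{\emptyset\ne\mathcal G\subseteq\mathcal F}\tau_{\mathcal G}\nu_{\mathcal G},\qquad\tau_{\mathcal G}=\tau(-1)^{|\mathcal G|+1},$$
where $\nu_{\mathcal G}$ is the convolution of the $\nu_F$ with $F\in\mathcal G$. Every point in the support of $\nu_{\mathcal G}$ satisfies the first condition in (6) and has $\sum_cs_cx_c=0$.

For each $\mathcal G$, choose $F\in\mathcal G$ and a line $c\in\partial F$ with $s_c=\tau_{\mathcal G}$. Put $\nu'_{\mathcal G}=\nu_{\mathcal G}*[\mathbf e_c]$ and $\rho_\tau=\sum_{\mathcal G}\tau_{\mathcal G}\nu'_{\mathcal G}$. Then (6) holds and $\|\rho_\tau\|\le2^{|\mathcal F|}$. All coordinates are at most $|\mathcal F|mM+1\le C_0M$.

The extra unit is nearly invisible. Given $F'\in\mathcal F$, use (5) to choose $c'\in\partial F\cap\partial F'$. Under $\Pi_{F'}$, translation by $\mathbf e_c$ has the same effect as translation by $\mathbf e_c-s_cs_{c'}\mathbf e_{c'}$. The latter vector is zero, a generator of $F$, or a difference of two generators of $F$. Thus $\|\Pi_{F'}(\nu_{\mathcal G}-\nu'_{\mathcal G})\|\le4/M$.

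Consequently $\psi=\tau[0]-\rho_\tau$ satisfies $\|\Pi_{F'}\psi\|\le2^{|\mathcal F|}\cdot4/M$ for all $F'$. Set
$$\eta_\tau=\psi-\prod_{F\in\mathcal F}(1-\Pi_F)\psi .$$
Then $\eta_\tau\sim\psi$. Expanding the product writes $\eta_\tau$ as fewer than $2^{|\mathcal F|}$ terms, each of norm at most $\max_F\|\Pi_F\psi\|$. So $\|\eta_\tau\|\le C_0/M$. ∎

### S4.2. Strengths and Frequencies

We now apply Lemma 2 repeatedly, correcting the error at each scale on the next scale. This recursion is inspired by lower bounds for the ODD-MAX-BIT function (Beigel, 1994; Thaler, 2016).

Let $\kappa\ge2$ and $L\ge1$ be integers. Later $\kappa$ will be a constant and $L$ will be of order $\log d$. Put
$$M=2C_0\kappa,\qquad H=C_0M+1,\qquad b=2mH,\qquad C_1=4m^2C_0b\kappa,$$
$$Q=\{(L+1)H^2\}^{m^2},\qquad U=8C_1bQ^2.$$

A *state* $\zeta=(\lambda,u)$ gives each square a level $\lambda_e\in\{0,\dots,L\}$ and each line a digit $u_c\in\{0,\dots,H-1\}$. There are at most $Q$ states. The level of a line is $\lambda_c=\max_{e\in c}\lambda_e$, and the *height* of the state is $\max_e\lambda_e$. Define the strength of line $c$ by
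$$P_c(\zeta)=u_cb^{\lambda_c}+U\sum_{e\in c}(b\kappa)^{\lambda_e}\in\big[mU,\;2mU(b\kappa)^L\big].\tag{7}$$
Let $N=\sum_cs_cP_c$ and $f=N/\sum_cP_c$. When the rows play against the columns, they win with probability $(1+f)/2$.

Each square lies in one row and one column, so $N=\sum_cs_cu_cb^{\lambda_c}$. At height $t$ we have $|N|\le mHb^t=b^{t+1}/2$ and $2U(b\kappa)^t\le\sum_cP_c\le3m^2U(b\kappa)^t$. Therefore, at height $t$,
$$|f|\le\frac b{4U\kappa^t},\qquad\text{and}\qquad|f|\ge\frac1{6m^2U\kappa^t}\ \text{ whenever }|N|\ge\frac{b^t}2.\tag{8}$$
We identify functions on states with signed measures.

**Lemma 3.** *There are rational-valued functions $h$ and $G$ on the states such that*
$$1\le h\le C_1Q,\qquad G\sim0,\qquad|G|\le\frac1{8Q},\qquad\Big|\frac Gh-f\Big|\le\kappa^{-L}.$$

*Proof.* Let $f_t$ be the restriction of $f$ to height $t$. By (8), $\|f_t\|\le Qb/(4U\kappa^t)$. We construct measures $\mu_t$ on height $t$, and $\omega_t$ on heights at most $t$, such that
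$$\sum_{i\le t}(f_i+\mu_i)\sim\omega_t,\qquad\|\omega_t\|\le\frac{Qb}{2U\kappa^t}.\tag{9}$$
Start with $\mu_0=0$ and $\omega_0=f_0$.

Suppose that (9) holds for some $t<L$. For a state $\zeta$ of height at most $t$, define a map $\Phi_\zeta$ from the vectors of Lemma 2 to states. It starts from $\zeta$, replaces $\lambda_e$ by $t+1$ wherever $x_e>0$, and replaces $u_c$ by $x_c$ wherever $x_c>0$. This map acts on each coordinate separately and sends $0$ to $\zeta$. With $\tau(\zeta)=-\operatorname{sign}\omega_t(\zeta)$, form the sums of pushforwards
$$\mu_{t+1}=\sum_\zeta|\omega_t(\zeta)|\,\Phi_\zeta\rho_{\tau(\zeta)},\qquad\eta'=\sum_\zeta|\omega_t(\zeta)|\,\Phi_\zeta\eta_{\tau(\zeta)}.$$
Lemma 2 gives
$$-\omega_t\sim\mu_{t+1}+\eta',\qquad\|\mu_{t+1}\|\le C_0\|\omega_t\|,\qquad\|\eta'\|\le\frac{\|\omega_t\|}{2\kappa}.$$
Hence $\omega_{t+1}=f_{t+1}-\eta'$ satisfies (9).

Let $x$ be in the support of $\rho_\tau$. By (6), the state $\Phi_\zeta(x)$ has height $t+1$. Its lines of level $t+1$ are exactly those with $x_c>0$, and together they contribute $b^{t+1}\operatorname{sign}\rho_\tau(x)$ to $N$. The other lines contribute at most $mHb^t=b^{t+1}/2$ in absolute value. Thus every contribution to $\mu_{t+1}$ has the sign of $f$, and it sits at a state with $|N|\ge b^{t+1}/2$. By (8) and (9), on the support of $\mu_{t+1}$,
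$$0\le\frac{\mu_{t+1}}f\le C_0\frac{Qb}{2U\kappa^t}\cdot6m^2U\kappa^{t+1}=\tfrac34C_1Q.$$

Set $h=1+\mu_t/f$ on the support of each $\mu_t$, and $h=1$ elsewhere. Then $1\le h\le C_1Q$, and (9) gives $hf\sim\omega_L$. Take $G=hf-\omega_L$. We obtain $|G/h-f|\le\|\omega_L\|\le\kappa^{-L}$ and $|G|\le C_1Qb/U=1/(8Q)$. ∎

### S4.3. Encoding States in a Finite Field

A *label* of a square is an element of $\Lambda=\{0,\dots,L\}\times\mathbb Z_H\times\mathbb Z_H$. Its components are a level, a row share and a column share. An array of labels determines a state: the digit of a row is the sum of its row shares modulo $H$, and likewise for columns. There are exactly $Q$ arrays.

Choose a power of two $q\ge6C_1Q^2$ with $q=O(Q^2)$, large enough that $\mathbb F_q$ contains independent $\mathbb F_2$-subspaces $\mathcal V_e$ $(e\in E)$, each of size at least $|\Lambda|$. Fix an injection $\Lambda\to\mathcal V_e$ for each $e$.

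For $\mathbf z\in\mathbb F_q^E$, call coordinate $z_e$ *live* if it is in the image of the injection for $e$. A live coordinate carries the corresponding label. Any other coordinate carries the label $(L,0,0)$. This defines a state $\zeta(\mathbf z)$ for every $\mathbf z$. Call $\mathbf z$ live if all its coordinates are live.

A live $\mathbf z$ is determined by $\sum_ez_e$. We may therefore define $\gamma:\mathbb F_q\to[0,C_1Q]$ by $\gamma(\sum_ez_e)=h(\zeta(\mathbf z))-1$ for live $\mathbf z$, and $\gamma=0$ at all other field elements. Its mean satisfies $\bar\gamma\le C_1Q^2/q\le1/6$. For all $\mathbf z$, put
$$g(\mathbf z)=1+\gamma\Big(\sum_ez_e\Big),\qquad\tilde G(\mathbf z)=G(\zeta(\mathbf z))\,\mathbf 1\{\mathbf z\text{ live}\}.$$
Then
$$\big|\tilde G(\mathbf z)/g(\mathbf z)-f(\zeta(\mathbf z))\big|\le\kappa^{-L}\qquad\text{for all }\mathbf z.\tag{10}$$
For live $\mathbf z$ this is Lemma 3. Otherwise $\tilde G(\mathbf z)=0$ and the state has height $L$, so (8) applies.

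Let $\chi(y)=(-1)^{\operatorname{Tr}y}$, and expand $\tilde G(\mathbf z)=\sum_{\xi\in\mathbb F_q^E}\hat G(\xi)\chi(\xi\cdot\mathbf z)$. We claim that
$$\sum_\xi|\hat G(\xi)|\le\tfrac18,\qquad\hat G(\xi)=0\ \text{ if }|\operatorname{supp}\xi|<k.\tag{11}$$
The first statement follows from $|\hat G(\xi)|\le q^{-m^2}\sum_{\mathbf z}|\tilde G(\mathbf z)|\le q^{-m^2}/8$.

For the second, note that $k\le m^2-\lfloor m^2/4\rfloor$, so such a $\xi$ vanishes on some $F\in\mathcal F$. It suffices to show that $\tilde G$ sums to zero over the coordinates in $F$ when the others are fixed. This is clear if a fixed coordinate is not live. Otherwise, as the labels on $F$ vary, the levels on $F$ and the digits on $\partial F$ take each joint value equally often, because each line in $\partial F$ has its own free share. The rest of the state stays fixed. The sum is thus a multiple of a mass of $\Pi_FG$, which is zero.

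### S4.4. Equations with Prescribed Coefficients

Let $D=\lfloor V/(m^2+k)\rfloor$. Among the $V$ unknowns, reserve a block $z_e(1),\dots,z_e(D)$ for each square $e$, and $k$ auxiliary blocks of size $D$. A *board* is an array $J\in\{1,\dots,D\}^E$, and we write $z(J)=(z_e(J_e))_{e\in E}$.

A *$\xi$-equation* is a pair $(J,y)$ with $J$ uniform. In the planted case, $y=\xi\cdot z(J)$ with probability $1/4$, and $y$ is uniform otherwise. In the null case, $y$ is uniform.

**Lemma 4.** *Suppose that $4\le q\le(\log V)^{O(1)}$ and $n_1=O(D^{k(1-\delta)/2})$. Let $n_1$ vectors $\xi\in\mathbb F_q^E$ be given, each with at least $k$ nonzero entries. From $\lceil V^{k/2-\delta/4}\rceil$ samples one can produce, in polynomial time and with total variation error $o(1)$, a $\xi$-equation for each of them. These equations are independent given $z$.*

*Proof.* Put $s=(k-1)/2$. Sort the samples whose indices lie in $k$ different blocks into buckets. A bucket specifies the ordered list of blocks, the coefficients, and the first $s$ indices. Within a bucket, the other indices are independent and uniform in their blocks. A *request* takes an unused sample from a specified bucket. In every request below, we choose the first $s$ indices uniformly in their blocks, and independently except where two requests are required to share an index.

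Let $w=|\operatorname{supp}\xi|$, so that $k\le w\le m^2\le2k$. If $w=k$, make one request with the desired blocks and coefficients. Replace its value by a uniform one with probability $1/2$.

If $w>k$, write $2k-w=2r+o$ with $o\in\{0,1\}$. Since $k$ is odd, $r+o\le s$. Make two requests that share their first $r+o$ indices, as follows.

- The first $r$ shared indices lie in auxiliary blocks and have equal coefficients in the two requests.
- If $o=1$, the next shared index lies in a block $e\in\operatorname{supp}\xi$ and has two nonzero coefficients with sum $\xi_e$.
- The remaining $2(k-r-o)=w-o$ indices cover the other blocks of $\operatorname{supp}\xi$, with the desired coefficients.

Add the two samples. The auxiliary terms cancel in characteristic two. In the planted case both samples are uncorrupted with probability $1/4$, and otherwise the sum of their values is uniform. In the null case the sum is uniform. For every $w$, choose $J_e$ uniformly for $e\notin\operatorname{supp}\xi$.

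The outputs have the required joint law if the buckets are given an unlimited supply, so it remains to show that no bucket runs out. The expected supply of each bucket is $\Omega(D^{1/2-\delta/4}q^{-k})$. The outputs use it independently of one another, at most twice each, and its expected demand is at most $2n_1D^{-s}=O(D^{1/2-k\delta/2})$. There are polynomially many buckets. By Chernoff bounds, with probability $1-o(1)$ every supply exceeds $D^{1/2-\delta/2}$ and every demand is smaller. ∎

### S4.5. From Equations to Contests

A *league* has $d_1=2mD^m$ cells. A cell is a line together with a filling of its squares from $\{1,\dots,D\}$. Each board $J$ defines an $m$-a-side contest between its filled rows and its filled columns. Write $Y=1$ if the rows win and $Y=-1$ otherwise.

In a *planted league*, the filled line $c$ of $J$ has strength $P_c(\zeta(z(J)))$. This is well defined, because (7) depends only on the labels along $c$. The model then gives $Y$ the mean $f_J:=f(\zeta(z(J)))$. In a *null league*, all strengths equal $mU$, and we set $f_J=0$.

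A *trial* performs one of the following actions, chosen with probability proportional to its weight.

1. With weight $4C_1Q$, take a $(1,\dots,1)$-equation $(J,y)$. With probability $\gamma(y)/(C_1Q)$, output $J$ and a fair sign $Y$. Otherwise output nothing.
2. For each $\xi$, with weight $4|\hat G(\xi)|$, take a $\xi$-equation $(J,y)$. Output $J$ and $Y=\operatorname{sign}\hat G(\xi)\cdot\chi(y)$.
3. With weight $1-3\bar\gamma-4\sum_\xi|\hat G(\xi)|$, output a uniform $J$ and a fair sign $Y$.

By (11) and $\bar\gamma\le1/6$, the last weight is nonnegative. Also by (11), all the equations are of the kind supplied by Lemma 4. Let $W\le4C_1Q+1$ be the total weight.

In the null case, every output has a fair outcome given its board, as the null league requires. In the planted case, the probability of the output $(J,Y)$ is $(2WD^{m^2})^{-1}$ times
$$\Big\{\gamma\Big(\sum_ez_e(J_e)\Big)+3\bar\gamma\Big\}+\sum_\xi\Big\{4|\hat G(\xi)|+Y\hat G(\xi)\chi(\xi\cdot z(J))\Big\}+\Big\{1-3\bar\gamma-4\sum_\xi|\hat G(\xi)|\Big\}.$$
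This expression equals $g(z(J))+Y\tilde G(z(J))$. Given $z$ and an output board $J$, the mean of $Y$ is therefore $\tilde G(z(J))/g(z(J))$.

By (10), this mean is within $\kappa^{-L}$ of $f_J$. By (8), $|f_J|\le1/2$. The Kullback–Leibler divergence of the simulated outcome from the model outcome is at most their $\chi^2$-divergence, which is at most $2\kappa^{-2L}$. By Pinsker's inequality, redrawing the outcomes of $n_1$ trials from the exact model changes their joint law by at most
$$\sqrt{n_1}\,\kappa^{-L}\tag{12}$$
in total variation.

### S4.6. The Reduction

Suppose that an estimator satisfies (2), with $C$ to be chosen below. We use it to contradict $\mathrm{LPN}_k$ with $\varepsilon=\delta/4$.

**Parameters.** Given $V$, and hence $D$, set
$$d=\lceil(4mD)^{k/(2a)}\rceil,\qquad K=\lfloor d/(2d_1)\rfloor,\qquad n_1=\lfloor dB^{\theta_m-\delta}/K\rfloor .$$
Since $k/(2a)\ge m$, we have $K\ge1$. Also
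$$B\asymp D^{k/2},\qquad K\asymp dB^{-2m/k},\qquad n_1\asymp B^{1-\delta},\qquad Kn_1\le n.$$

Because $b=O(\kappa)$, we can fix a constant $\kappa$ with $\kappa^2\ge(b\kappa)^{1-\delta/2}$. Let $L$ be the largest integer with $2(b\kappa)^L\le B$. By (7), the dynamic range is at most $B$. Moreover $n_1\kappa^{-2L}=O(B^{-\delta/2})$, so (12) tends to zero.

Since $L=O(\log d)$, the quantities $Q,U,q,W$ are all $(\log d)^{O(1)}$. The tables in Sections S4.2 and S4.3 have polylogarithmic size and are computable in polynomial time. Their rational probabilities can be sampled with exponentially small error.

**The signal.** Fix a live $\mathbf z^0$ whose state has all levels zero, one row digit equal to one, and all other digits zero. At this state, $f=1/(2m^2U+1)$. With probability $1-o(1)$, each $z_e^0$ occurs at least $D/(2q)$ times in block $e$. Since $g\ge1$, each planted trial then outputs a board with $z(J)=\mathbf z^0$ with probability at least $(2q)^{-m^2}/W$. A Chernoff bound gives an integer constant $C'$ such that, with probability $1-o(1)$, the boards output by $n_1$ planted trials satisfy
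$$\sum f_J^2\ge S:=n_1/(\log d)^{C'}.\tag{13}$$

**The test.** Form $K$ leagues on disjoint sets of cells and choose one of them uniformly. Run $n_1$ trials in the chosen league, using the given samples through Lemma 4.

Make each other league planted or null by a fair coin, with a fresh secret of our own. Generate its boards by $n_1$ trials and draw its outcomes from the exact model. At least $d/2$ cells remain unused. Give them strength $mU$, and add fair $m$-a-side contests among them until there are $n$ observations.

Run the estimator. For each contest in the chosen league, let $\hat f$ be the estimated mean of $Y$. Declare "planted" if $\sum\hat f^2\ge S/4$.

**Analysis.** Give the planted and null cases prior probability $1/2$ each. By Lemma 4 and (12), at a cost of $o(1)$ in total variation we may assume that the chosen league is generated exactly like the others. The leagues are then independent and identically distributed, and they are independent of the chosen position.

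Given the strengths and the design, the outcomes follow the model exactly. Thus (2) applies. The expected sum of squared Hellinger errors in the chosen league is at most
$$\frac{dB^{\theta_m-\delta}}{K(\log d)^C}\le\frac{2n_1}{(\log d)^C}.$$
For a binary outcome, $(\hat f-f_J)^2\le4\mathsf H^2$. In the null case, and in the planted case when (13) holds, a wrong answer implies $\sum(\hat f-f_J)^2\ge S/4$ by the triangle inequality. By Markov's inequality, the error probability is at most $32(\log d)^{C'-C}+o(1)$. With $C=C'+1$ this tends to zero, contradicting $\mathrm{LPN}_k$. ∎

## S5. Proof of Theorem 4

Let $a_0=\min\{a,a'-1\}$, so that $\min\{1,Bd/n\}\le2d^{1+a_0}/n$. Choose $m$ large and a rational $\delta$ small, so that $\mathrm{LPN}_{k_m}$ holds, $a_0\le k_m/(2m)$, and $a_0(1-\theta_m+\delta)<\varepsilon$.

An estimator with the stated guarantee applies in particular to vectors of dynamic range at most $d^{a_0}$. On these vectors, for every $C$ and all large $d$, it has
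$$\mathcal R\le\frac{2d^{1+a_0-\varepsilon}}n\le\frac{d^{1+a_0(\theta_m-\delta)}}{n(\log d)^C}.$$
This contradicts Theorem 3 with $a_0$ in place of $a$.

Finally, let $a'\ge1+a$, and suppose that an algorithm guarantees $\mathbb E\{\sup\ell-\ell(\hat{\mathbf p})\}\le Bd^{1-\varepsilon}$. Proposition 1 gives $n\mathcal R\le4\Gamma+2Bd^{1-\varepsilon}$. For $0<\varepsilon'<\min\{a,\varepsilon\}$ and large $d$, this is at most $Bd^{1-\varepsilon'}$, contradicting the first part. ∎
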